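\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry,natbib,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\It}{\widetilde{I}}
\newcommand{\that}{\widehat{\theta}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\sd}{SD}
\DeclareMathOperator{\tr}{tr}

\title{Non-asymptotic bounds for group sequential quasi-MLE: A counterexample, a correction, and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aronowitz and Bartroff (2026) state an explicit normal approximation bound for group sequential quasi-maximum likelihood estimators with dependence within groups. We show that it is false in that generality: under its hypotheses the error can be at least of order $n^{-2/5}$ while the bound is $O(n^{-1/2})$. We then give a short, self-contained proof of a corrected bound, in which two of the four terms are modified and any dependence is allowed. For independent scores we recover the original inequality with no loss in its constants, and find that one of its terms can be deleted when there are at least two groups. For locally dependent scores the two modified terms are bounded explicitly by multiples of $n^{-1/2}$.
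\end{abstract}

\section{Introduction and background}

In a group sequential study the observations $Y_1,\ldots,Y_n$ are analyzed at sample sizes $n_1<\cdots<n_K=n$. An estimate $\that_{n_k}\in\R^d$ is computed at each analysis, and stopping rules are calibrated by treating the stacked vector
\[
\that^K=[\that_{n_1};\ldots;\that_{n_K}]\in\R^q,\qquad q=dK,
\]
as normal. The main result of \citet[Theorem~2.2]{AB}, a paper we call AB, is a bound on the error of this approximation for quasi-maximum likelihood estimators (QMLEs). It is stated for independent groups whose members may be dependent.

The aim of this paper is a simpler proof of that result. As stated, however, the result is false (Proposition~\ref{prop:false}), so it cannot be proved at full strength. AB's proof replaces one score by an independent copy and treats the old and new score sums as an exchangeable pair. Under dependence they need not even have the same distribution.

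We prove instead a corrected bound, Theorem~\ref{thm:main}, in which the other scores are allowed to change when one is resampled. Corollary~\ref{cor:ind} recovers AB's inequality for independent scores and, if $K\ge2$, whenever their pair really is exchangeable. The proof of the theorem consists of one Taylor expansion of the score equation and one application of the trapezoid rule to Stein's equation. It quotes no normal approximation theorem. In particular it does without the theorem of \citet{RR}, on which AB rely, and without the blockwise calculations needed to apply it.

\subsection{Other related literature}

Comparing an estimator with its score on an event where the two are close is the strategy of \citet{AR}. It was extended to vector parameters by \citet{A18} and to group sequential sampling of independent data by \citet{AB25}. Our Appendix~\ref{app:taylor} is a condensed form of this argument as used in AB. For other bounds under dependence see \citet{A17} and \citet{DZ}.

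Our tools from Stein's method are also known. The solution of Stein's equation is that of \citet{Barbour} and \citet{Gotze}. Exchangeable pairs equipped with an antisymmetric function, as in \eqref{coupling}, were used by \citet{Chatterjee} and \citet{Zhang}. They are Stein couplings in the sense of \citet{CR}, who discuss resampling one variable and adjusting the rest; see \citet{FR} for the multivariate notion. Using exchangeability a second time, in the remainder term, is an idea found in \citet{FK}. The moment inequality \eqref{moment} comes from the integral formula of \citet{vB}; see \citet{Ushakov} for inequalities of this type.

\section{QMLEs and dependent data}

Section~\ref{sec:not} recalls AB's inequality, Section~\ref{sec:false} shows that it fails, and Section~\ref{sec:bounds} corrects it.

\subsection{Notation and the bound of Aronowitz and Bartroff}\label{sec:not}

Let $f^n(y^n|\theta)=\prod_{i\le n}f_i(y_i|y^{i-1},\theta)$, $\theta\in\Theta\subseteq\R^d$, be a working model for $Y^n=(Y_1,\ldots,Y_n)$. Expectations refer to the true law, which need not belong to the model. The QMLE $\that_{n_k}$ maximizes $\log f^{n_k}(Y^{n_k}|\theta)$, and $\theta^*=\theta^*_n$ maximizes $\E\log f^n(Y^n|\theta)$. Write $[j]=\{1,\ldots,j\}$, $n_0=0$ and $G_k=[n_k]\setminus[n_{k-1}]$. The $k$th $d$-block of $v\in\R^q$ is $v_{[k]}$. For vectors and matrices alike, $\|\cdot\|$ is the sum of the absolute values of the entries. Put
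\begin{align*}
S_k(\theta)&=\nabla\log f^{n_k}(Y^{n_k}|\theta), & H_k&=-n^{-1}\E\nabla S_k(\theta^*),\\
\xi_i&=n^{-1/2}\nabla\log f_i(Y_i|Y^{i-1},\theta^*), & \It_k&=\var\sum_{i\in G_k}\xi_i,\\
Q_k&=\that_{n_k}-\theta^*, & Q&=\max_{k,l}|Q_{kl}|.
\end{align*}
When $S_k$ or $\nabla S_k$ has no argument it is evaluated at $\theta^*$. Let $B_k=\It_k^{-1/2}$ and $\tau=\max_{k,i,j}|(B_k)_{ij}|$, and let $\It$ and $B$ be the block diagonal matrices with blocks $\It_k$ and $B_k$.

The normalized estimator $X\in\R^q$ is given by
\begin{equation}\label{X}
X_{[k]}=\sqrt n\,B_k(H_kQ_k-H_{k-1}Q_{k-1}),\qquad H_0Q_0:=0.
\end{equation}
AB write it as $\sqrt n\,J^{-1/2}[Q_1;\ldots;Q_K]$, where $J$ has blocks $H_j^{-1}\var(n^{-1/2}S_{j\wedge k})H_k^{-1}$. Formula \eqref{X} spells out the choice of $J^{-1/2}$ made in their proof (AB, Appendix~C). Our upper bounds use this choice, and our counterexample applies to every choice.

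For $i\in G_k$ let $\zeta_i\in\R^q$ have $k$th block $\xi_i-\E\xi_i$ and all other blocks zero. Let $\zeta_i'$ be copies of the $\zeta_i$, independent of each other and of the data, and put
\[
W=\sum_{i=1}^n\zeta_i,\qquad U=\sum_{i=1}^n\zeta_i\zeta_i^T.
\]
With $\eps$ and the third derivative bounds $M^k_{jll'}$ as in Appendix~\ref{app:reg}, define
\begin{align*}
r_{kj}={}&\sum_{l=1}^d\sd[(\nabla S_k)_{jl}]\sqrt{\E Q_{kl}^2}+|\E S_{kj}|\\
&+\frac12\sum_{l,l'=1}^d\sqrt{\E[(Q_{kl}Q_{kl'})^2\wedge\eps^4]\;\E[(M^k_{jll'})^2\mid Q<\eps]}.
\end{align*}
In this notation AB's three remainders are
\begin{gather*}
R_1=\sum_{k=1}^K\sum_{k'=1\vee(k-1)}^k\sum_{i,j=1}^d|(B_k)_{ij}|\,r_{k'j},\\
R_2=\sum_{1\le j\le l\le q}\sd(U_{jl}),\qquad R_3=\sum_{i=1}^n\E\|\zeta_i-\zeta_i'\|^3.
\end{gather*}
(The sums in their formula for $R_2$ differ only by constants from the entries of the diagonal blocks of $U$.)

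Let $\mathcal H$ consist of the three times differentiable $h:\R^q\to\R$ with $|h|_0,\ldots,|h|_3$ finite, where $|h|_i$ is the supremum of the absolute values of the $i$th order partial derivatives. Let $Z\sim\mathcal N(0,\mI_q)$. Theorem~2.2 of AB asserts that, for $h\in\mathcal H$,
\begin{equation}\label{AB}
|\E h(X)-\E h(Z)|\le\frac{|h|_1}{\sqrt n}R_1+\frac{q^2\tau^2|h|_2}{4}R_2+\frac{q^3\tau^3|h|_3}{12}R_3+2|h|_0\frac{\E Q}{\eps}.
\end{equation}

\subsection{Failure of the bound under dependence}\label{sec:false}

\begin{proposition}\label{prop:false}
Fix $K\ge1$ and let $d=1$. There are a sequence $Y_1,Y_2,\ldots$, a working model, and a constant $c>0$ with the following properties. For $n_k=k\cdot32^m$ and all large $m$, the hypotheses of AB's Theorem~2.2 hold, and some $h\in\mathcal H$ with $|h|_0,\ldots,|h|_3\le1$ satisfies
\[
|\E h(X)-\E h(Z)|\ge cn^{-2/5},
\]
whereas the right side of \eqref{AB} is $O(n^{-1/2})$.
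\end{proposition}

The proof is in Appendix~\ref{app:false}. Since the rates differ, larger constants cannot repair \eqref{AB}. The faulty step is in AB's Appendix~C.1, which takes $i^*$ uniform on $[n]$ and independent of everything else, sets
\begin{equation}\label{ABpair}
W'=W-\zeta_{i^*}+\zeta'_{i^*},
\end{equation}
and uses $(W,W')$ as an exchangeable pair. If, for example, $n=2$, $q=1$ and $\zeta_1=\zeta_2$ is a fair random sign, then $W$ never vanishes but $\mathbb P(W'=0)=1/2$.

\subsection{Non-asymptotic bounds}\label{sec:bounds}

Call a pair $(W',\Delta)$ of square integrable random vectors in $\R^q$ a \emph{symmetric coupling} for $W$ if
\begin{equation}\label{coupling}
(W,W',\Delta)\overset{\mathcal D}{=}(W',W,-\Delta)\qquad\mbox{and}\qquad n\E[\Delta\mid W]=W.
\end{equation}
This places no restriction on the data. For each $i$ choose a second data set, forming an exchangeable pair with the first, whose $i$th score is independent of the first data set. Denote its centered scores by $\zeta_v^{[i]}$, $v\in[n]$. Then
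\begin{equation}\label{recipe}
W'=\sum_{v=1}^n\zeta_v^{[i^*]},\qquad\Delta=\zeta_{i^*}-\zeta_{i^*}^{[i^*]}
\end{equation}
satisfy \eqref{coupling}: interchanging the data sets gives the first property, and averaging over $i^*$ gives the second. An independent copy of all the data is always a valid choice, but good bounds come from redrawing as little as the dependence permits.

Given a symmetric coupling, put $D=W-W'$ and
\[
\Gamma=\frac n2\E[\Delta D^T\mid W],\qquad R_2^*=2\E\|\Gamma-\It\|,\qquad R_3^*=n\E\big[\|\Delta\|\,\|D\|^2\big].
\]
By \eqref{coupling}, every Lipschitz $g:\R^q\to\R^q$ satisfies
\begin{equation}\label{identity}
\frac n2\E\big[\Delta\{g(W)-g(W')\}^T\big]=n\E[\Delta g(W)^T]=\E[Wg(W)^T].
\end{equation}
In particular $\E\Gamma=\var W$, which equals $\It$ when the scores of different groups are uncorrelated.

\begin{theorem}\label{thm:main}
Assume conditions \ref{A1}--\ref{A3} of Appendix~\ref{app:reg}. For every symmetric coupling and every $h\in\mathcal H$,
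\begin{equation}\label{main}
|\E h(X)-\E h(Z)|\le\frac{|h|_1}{\sqrt n}R_1+\frac{d^2\tau^2|h|_2}{4}R_2^*+\frac{d^3\tau^3|h|_3}{24}R_3^*+2|h|_0\frac{\E Q}{\eps}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. No independence is assumed, within or between groups. The next result, proved in Appendix~\ref{app:cor}, returns to AB's remainders.

\begin{corollary}\label{cor:ind}
Assume \ref{A1}--\ref{A3} and let $h\in\mathcal H$.
\begin{enumerate}[label=(\roman*)]
\item If the pair \eqref{ABpair} is exchangeable, then \eqref{main} holds with $2R_2$ and $R_3$ in place of $R_2^*$ and $R_3^*$. If also $K\ge2$, then \eqref{AB} holds.
\item If $\xi_1,\ldots,\xi_n$ are independent, then the two middle terms of \eqref{main} may be replaced by
\[
\min\left\{\frac{d^2\tau^2|h|_2}{2}R_2,\ \frac{d^3\tau^3|h|_3}{12}R_3\right\}+\frac{d^3\tau^3|h|_3}{24}R_3.
\]
Hence \eqref{AB} holds for all $K$ and $d$, even with $d$ in place of $q$. For $K\ge2$, \eqref{AB} also holds with its $R_2$ term deleted.
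\end{enumerate}
\end{corollary}

The factor $2$ in (i) comes from the off-diagonal entries of $U$. It is present in AB's calculation too, but is dropped before their final formula for $R_2$. Part (ii) shows that this omission is harmless for independent scores.

\section{Clustered and locally dependent data}

Suppose that $\xi_i$ is a function of $(\omega_\alpha:\alpha\in A_i)$, where the $\omega_\alpha$ are independent, the $A_i$ are nonempty, and different groups use disjoint sets of indices $\alpha$. Suppose also that each set $N_i=\{v\in[n]:A_v\cap A_i\ne\emptyset\}$ has at most $b$ elements, and that $\E\|\sqrt n\,\zeta_i\|^4\le\kappa^4$ for all $i$. For example, the scores of each group may fall into independent clusters of size at most $b$, with any dependence inside a cluster.

\begin{corollary}\label{cor:loc}
In this setting, under \ref{A1}--\ref{A3}, every $h\in\mathcal H$ satisfies
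\begin{multline*}
|\E h(X)-\E h(Z)|\\
\le\frac1{\sqrt n}\Big(|h|_1R_1+Kd^4b^{5/2}\tau^2\kappa^2|h|_2+\tfrac13d^3b^2\tau^3\kappa^3|h|_3\Big)+2|h|_0\frac{\E Q}{\eps}.
\end{multline*}
\end{corollary}

\begin{proof}
Let $\omega'$ be an independent copy of $\omega$. Use \eqref{recipe}, forming $\zeta_v^{[i]}$ by replacing $\omega_\alpha$ with $\omega'_\alpha$ for $\alpha\in A_i$. Put $\Delta_i=\zeta_i-\zeta_i^{[i]}$ and $D_i=\sum_{v\in N_i}(\zeta_v-\zeta_v^{[i]})$. The $L^4$ norms of $\|\Delta_i\|$ and $\|D_i\|$ are at most $2\kappa/\sqrt n$ and $2b\kappa/\sqrt n$, so $R_3^*\le8b^2\kappa^3/\sqrt n$.

Next, $2\Gamma=\E[\sum_i\Delta_iD_i^T\mid W]$ is block diagonal with mean $2\It$. The $i$th and $j$th summands are independent unless $j\in N_{v'}$ for some $v'\in N_v$ and $v\in N_i$, which leaves at most $b^3$ values of $j$ for each $i$. Each of the $Kd^2$ entries of the diagonal blocks therefore has variance at most $nb^3(4b\kappa^2/n)^2$. Thus $R_2^*\le4Kd^2b^{5/2}\kappa^2/\sqrt n$, and Theorem~\ref{thm:main} applies.
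\end{proof}

\section{Conclusions}

The remainders $R_2$ and $R_3$ cannot control the effect of dependence: when the scores are fair random signs, neither depends on their joint law. Replacing them by $R_2^*$ and $R_3^*$ gives a valid bound with a short proof. AB's Corollary~3.1, on Poisson regression with a random effect shared by an entire group, was deduced from \eqref{AB} and so needs a separate argument. We make no claim about it here.

\appendix

\section{Regularity conditions}\label{app:reg}

Our upper bounds use only the following conditions, at the given sample size.

\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} The $\xi_i$ are square integrable, the $\nabla S_k$ are integrable, and the $\It_k$ are positive definite.
\item\label{A2} For some $\eps>0$, each $\log f^{n_k}(Y^{n_k}|\cdot)$ is three times differentiable at all $\theta\in\Theta$ with $\max_j|\theta_j-\theta_j^*|<\eps$. At these points $|\partial_l\partial_{l'}S_{kj}(\theta)|\le M^k_{jll'}$, where $M^k_{jll'}$ is a function of $Y^{n_k}$ with $\E[(M^k_{jll'})^2\mid Q<\eps]<\infty$.
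\item\label{A3} On $\{Q<\eps\}$, for each $k$, we have $S_k(\that_{n_k})=0$ and the segment from $\theta^*$ to $\that_{n_k}$ lies in $\Theta$.
\end{enumerate}

Condition \ref{A1} is implicit in \eqref{AB} having a finite right side, and \ref{A2} is AB's third derivative hypothesis. Condition \ref{A3} is used tacitly in their Taylor expansion. It holds whenever the open cube in \ref{A2} lies in $\Theta$, as it does for small $\eps$ if $\theta^*$ is an interior point.

AB further assume independent groups and their conditions (C1)--(C6). These require:
\begin{enumerate}[label=(C\arabic*),noitemsep]
\item a compact $\Theta$ and positive, twice continuously differentiable $f_i$;
\item weak laws of large numbers for $\log f_i$ and its first two derivatives;
\item interchange of these derivatives with expectation, with continuity uniform in $n$;
\item a bounded average log-likelihood whose expectation has a unique, interior maximizer;
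\item a bounded, uniformly negative definite expected Hessian at $\theta_n^*$;
\item a central limit theorem for $n^{-1/2}\nabla\log f^n(Y^n|\theta_n^*)$, with bounded, uniformly positive definite variance.
\end{enumerate}
We read (C3) and (C5) as conditions on $n^{-1}\log f^n$, since otherwise regular i.i.d.\ models would violate them.

\section{Proof of Proposition~\ref{prop:false}}\label{app:false}

Partition the positive integers into \emph{runs}: the intervals $(32^j-4^j,32^j]$ for $j\ge1$, and singletons elsewhere. Give the runs independent fair signs, and let $Y_i$ be the sign of the run containing $i$. The working model is
\begin{equation}\label{model}
f_i(y|\theta)=\tfrac12(1+\theta y),\qquad y=\pm1,\quad\theta\in\Theta=[-\tfrac12,\tfrac12].
\end{equation}
The QMLE $\that_n$ is the sample mean $\overline Y_n$ truncated to $\Theta$.

\subsection{The hypotheses}

For any $n$, let $\ell_1,\ell_2,\ldots$ be the sizes of the intersections of the runs with $[n]$. If the $j$th interval meets $[n]$, then $32^j\le2n$, so $4^j\le(2n)^{2/5}$. Hence
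\[
\max_r\ell_r=O(n^{2/5}),\qquad s^2:=\var\sum_{i\le n}Y_i=\sum_r\ell_r^2=n+O(n^{4/5}).
\]
Thus $\overline Y_n\to0$ in probability, and $\sqrt n\,\overline Y_n$ is asymptotically standard normal by Lindeberg's theorem.

The function $n^{-1}\log f^n(Y^n|\theta)$ is affine in $\overline Y_n$, with coefficients that are smooth on $\Theta$ and free of $n$. Its mean $\frac12\log(1-\theta^2)-\log2$ has the unique maximizer $\theta^*=0$, with second derivative $-1$ there. The $i$th score at $0$ is $Y_i$. This verifies (C1)--(C6). Conditions \ref{A1}--\ref{A3} hold with $\eps=1/2$ and $M^k_{111}=16n_k$.

Now let $n_k=k\cdot32^m$. If $n_k$ splits the $j$th interval, then $32^j-4^j<n_k<32^j$. This forces $j>m$, so $32^j-n_k$ is a positive multiple of $32^m$, and
\[
n/K=32^m\le32^j-n_k<4^j\le(2n)^{2/5}.
\]
For large $m$ this is impossible, so the groups are independent.

\subsection{The two sides of \eqref{AB}}

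Since $\xi_i=Y_i/\sqrt n$, the matrix $U$ is constant, and
\[
R_2=0,\qquad R_3=4/\sqrt n,\qquad\tau\le\sqrt K.
\]
A weighted sum of independent fair signs has fourth moment at most three times its squared variance, so $\E Q_k^4\le\E\overline Y_{n_k}^4=O(n^{-2})$. It follows that $\E Q=O(n^{-1/2})$. Also $\E S_k=0$ and $\nabla S_k=-n_k$ is constant, so $r_{k1}\le8n_k(\E Q_k^4)^{1/2}$ and $R_1=O(1)$. The right side of \eqref{AB} is therefore $O(n^{-1/2})$, uniformly over $h$ with $|h|_0,\ldots,|h|_3\le1$.

For the left side, let $X=\sqrt n\,L\that^K$ for any $L$ with $LJL^T=\mI_K$; this includes \eqref{X}. The last row of $L^{-1}$ has squared Euclidean length $J_{KK}=s^2/n$. Normalizing it gives a unit vector $u$ with $u^TX=n\that_n/s$. Take $h(x)=\cos(u^Tx)$, so that $|h|_i\le1$ and $\E h(Z)=e^{-1/2}$. By Chebyshev's inequality $\mathbb P(\that_n\ne\overline Y_n)=O(1/n)$. Using $\log\cos x\le-x^2/2-x^4/12$ for $|x|<\pi/2$, we get for large $m$
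\[
\E h(X)=\prod_r\cos(\ell_r/s)+O(1/n)\le\exp\Big(-\frac12-\frac{\sum_r\ell_r^4}{12s^4}\Big)+O(1/n).
\]
One of the $\ell_r$ equals $4^m=(n/K)^{2/5}$, and $s^4\sim n^2$. Hence $\E h(Z)-\E h(X)\ge cn^{-2/5}$ for some $c>0$ and all large $m$.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We may assume that the right side of \eqref{main} is finite. We compare $X$ with $BW$, and then $BW$ with $Z$.

\subsection{An upper bound for $|\E h(X)-\E h(BW)|$}\label{app:taylor}

Put $\rho_k=nH_kQ_k-(S_k-\E S_k)$ and $\rho_0=0$. By \eqref{X},
\[
(X-BW)_{[k]}=n^{-1/2}B_k(\rho_k-\rho_{k-1}).
\]
On $\mathcal E=\{Q<\eps\}$, Taylor's theorem applied to each coordinate of $S_k(\that_{n_k})=0$ gives $-S_k=(\nabla S_k)Q_k+e_k$, where $|e_{kj}|\le\frac12\sum_{l,l'}M^k_{jll'}|Q_{kl}Q_{kl'}|$. So on $\mathcal E$,
\[
\rho_k=(\nabla S_k-\E\nabla S_k)Q_k+\E S_k+e_k.
\]
Since $(Q_{kl}Q_{kl'})^2\le\eps^4$ on $\mathcal E$, the Cauchy--Schwarz inequality gives $\E[|\rho_{kj}|1_{\mathcal E}]\le r_{kj}$. Therefore
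\begin{align}
|\E h(X)-\E h(BW)|&\le|h|_1\E\big[\|X-BW\|1_{\mathcal E}\big]+2|h|_0\mathbb P(Q\ge\eps)\nonumber\\
&\le\frac{|h|_1}{\sqrt n}R_1+2|h|_0\frac{\E Q}{\eps}.\label{first}
\end{align}

\subsection{An upper bound for $|\E h(BW)-\E h(Z)|$}

Let $Z_t=tBw+\sqrt{1-t^2}\,Z$ and define
\[
F(w)=\int_0^1\{\E h(Z_t)-\E h(Z)\}\frac{dt}t.
\]
The integral converges because $h$ is Lipschitz, and
\[
\nabla F(w)=\int_0^1B\,\E\nabla h(Z_t)\,dt,\qquad\nabla^2F(w)=\int_0^1tB\,\E[\nabla^2h(Z_t)]B\,dt.
\]
Gaussian integration by parts gives $\frac d{dt}\E h(Z_t)=(Bw)^T\E\nabla h(Z_t)-t\,\E\tr\nabla^2h(Z_t)$. Integrating over $t$ and using $B\It B=\mI_q$ yields Stein's equation
\begin{equation}\label{stein}
h(Bw)-\E h(Z)=w^T\nabla F(w)-\langle\nabla^2F(w),\It\rangle,
\end{equation}
where $\langle\cdot,\cdot\rangle$ is the entrywise inner product. The formula for $\nabla^2F$ also shows that, for $u,v,w,w'\in\R^q$,
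\begin{align}
|u^T\nabla^2F(w)v|&\le\tfrac12|h|_2\|Bu\|\,\|Bv\|,\label{F2}\\
|u^T\{\nabla^2F(w)-\nabla^2F(w')\}v|&\le\tfrac13|h|_3\|Bu\|\,\|Bv\|\,\|B(w-w')\|.\label{F3}
\end{align}
Each column of $B$ has at most $d$ nonzero entries, so $\|Bv\|\le d\tau\|v\|$.

Let $\psi(t)=\Delta^T\nabla^2F(W'+tD)D$. Taking the trace in \eqref{identity} with $g=\nabla F$ gives
\[
\E[W^T\nabla F(W)]=\frac n2\E\int_0^1\psi(t)\,dt.
\]
By \eqref{F3}, $\psi$ has Lipschitz constant at most $\lambda=\frac13d^3\tau^3|h|_3\|\Delta\|\,\|D\|^2$. Comparing $\psi(t)$ with its value at the nearer endpoint gives the trapezoid estimate
\[
\Big|\int_0^1\psi(t)\,dt-\frac{\psi(0)+\psi(1)}2\Big|\le\frac\lambda4.
\]
The symmetry in \eqref{coupling} changes the signs of both $\Delta$ and $D$, so
\[
\frac n2\E\psi(0)=\frac n2\E\psi(1)=\E\langle\nabla^2F(W),\Gamma\rangle.
\]
Inserting the last three displays in \eqref{stein}, we obtain
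\begin{equation}\label{second}
|\E h(BW)-\E h(Z)|\le|C|+\frac{d^3\tau^3|h|_3}{24}R_3^*,\qquad C:=\E\langle\nabla^2F(W),\Gamma-\It\rangle.
\end{equation}
By \eqref{F2} the entries of $\nabla^2F$ are bounded by $d^2\tau^2|h|_2/2$, so $|C|\le d^2\tau^2|h|_2R_2^*/4$. Adding \eqref{first} and \eqref{second} proves the theorem.\qed

\section{Proof of Corollary~\ref{cor:ind}}\label{app:cor}

\subsection{Part (i)}

Put $\Delta_i=\zeta_i-\zeta_i'$ and take $\Delta=D=\Delta_{i^*}$. Then $n\E[\Delta\mid W]=W$, so \eqref{coupling} holds if the pair \eqref{ABpair} is exchangeable. We have $R_3^*=R_3$ and $2\Gamma=\E[U\mid W]+\E U$. Hence $\var W=\E\Gamma=\E U$. This matrix is block diagonal, so it equals $\It$, and
\begin{equation}\label{GU}
2(\Gamma-\It)=\E[U-\E U\mid W].
\end{equation}
It follows that $R_2^*\le\sum_{j,l}\sd(U_{jl})\le2R_2$. Finally, $2d^2\le q^2$ when $K\ge2$.

\subsection{Part (ii)}

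For independent scores, interchanging $\zeta_i$ with $\zeta_i'$ preserves the joint law. So part (i) applies, and $|C|\le d^2\tau^2|h|_2R_2/2$ in \eqref{second}. For a second bound on $C$, use \eqref{GU} and then the same interchange:
\begin{align*}
C&=\frac12\sum_i\E\langle\nabla^2F(W),\zeta_i\zeta_i^T-\zeta_i'\zeta_i'^T\rangle
=\frac12\sum_i\E\big[\Delta_i^T\nabla^2F(W)(\zeta_i+\zeta_i')\big]\\
&=\frac14\sum_i\E\big[\Delta_i^T\{\nabla^2F(W)-\nabla^2F(W-\Delta_i)\}(\zeta_i+\zeta_i')\big].
\end{align*}

If $\eta,\eta'$ are i.i.d.\ real variables with mean zero and finite variance, then
\begin{equation}\label{moment}
\E|\eta+\eta'|^3\le\E|\eta-\eta'|^3.
\end{equation}
Indeed, by scaling, $|x|^3$ is a positive constant times $\int_0^\infty(\cos tx-1+t^2x^2/2)t^{-4}\,dt$, whose integrand is nonnegative. The variables $\eta\pm\eta'$ have equal second moments. If $\varphi$ is the characteristic function of $\eta$, then
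\[
\E\cos t(\eta+\eta')=\operatorname{Re}[\varphi(t)^2]\le|\varphi(t)|^2=\E\cos t(\eta-\eta'),
\]
and Tonelli's theorem gives \eqref{moment}.

The vector $B(\zeta_i+\zeta_i')$ is supported on a fixed block of $d$ coordinates. By \eqref{moment}, each has $L^3$ norm at most that of the same coordinate of $B\Delta_i$, and hence at most $\tau(\E\|\Delta_i\|^3)^{1/3}$. Now \eqref{F3} and H\"older's inequality give
\[
|C|\le\frac{d^2\tau^2|h|_3}{12}\sum_i\E\big[\|\Delta_i\|^2\|B(\zeta_i+\zeta_i')\|\big]\le\frac{d^3\tau^3|h|_3}{12}R_3.
\]
This proves the first assertion. Bounding the minimum by the average of its two arguments gives \eqref{AB} with $d$ in place of $q$. Bounding it by the second argument gives the last assertion, since $d^3/8\le q^3/12$ for $K\ge2$.\qed

\end{document}
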